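# Universal Bounds on the AoI Loss of Buffered Bernoulli Status Updating over I.I.D. Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Chen minimized the Age of Information (AoI) of a power-constrained link whose updates arrive as a Bernoulli process and must all be delivered in order, at most $S$ per slot. We bound what can be gained by abandoning this architecture. Its optimal AoI, with the arrival rate tuned, is compared with that of a source that generates fresh packets at will. For every finite-state i.i.d. channel, convex power function and power budget, the ratio is at most $3.65$. If the buffered system receives $1.64$ times the power, the ratio is at most the M/M/1 constant $\kappa=3.4844\ldots$, and no constant power advantage lowers this bound. In the other direction, for $S=1$ the AoI can always be halved, up to one slot, and the factor $2$ is sharp. As $S\to\infty$, the smallest ratio among instances whose generate-at-will AoI is at least $S$ is $1+(1+o(1))\ln S/S$.

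**Index Terms.** Age of information, AoI-power tradeoff, data integrity, generate-at-will source, rate adaptation, controllable queueing system.

## I. Introduction

A monitoring link often has two jobs: keeping the receiver up to date and delivering a complete record of the source. The jobs conflict, since old packets consume power and delay new ones. Freshness is measured by the AoI, the time since the newest delivered packet was born [2].

Wang and Chen [1] insist on the complete record. Their packets arrive as a Bernoulli process, wait in a First-Come-First-Served (FCFS) buffer, and are never dropped. They optimize the power and rate over a fading channel by linear programming, and they observe numerically that the best arrival rate depends on the power budget. We ask how far their tradeoff, with the arrival rate tuned, lies from what any sampling and buffering rule could achieve. Two bodies of work bear on this question.

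The first analyzes queues with a given service law. Kaul, Yates and Gruteser [2] showed that the smallest AoI of an FCFS M/M/1 queue with unit service rate is
$$\kappa=\min_{0<\rho<1}\Big(1+\frac1\rho+\frac{\rho^2}{1-\rho}\Big)=3.4844\ldots,$$
attained at $\rho_*=0.5310\ldots$. General service laws are treated in [3] and, in discrete time, in [4]. The benefits of dropping and reordering packets are studied in [5], [6].

The second lets the source generate packets at will [7], including over fading channels with a power constraint [8]. The closest earlier comparison of the two kinds of source is by Talak, Karaman and Modiano [9], for networks with interference constraints. They show that a memoryless schedule is within a factor $2$ of the generate-at-will optimum, and that a tuned Bernoulli FCFS source loses at most a further factor $\kappa$ [9, Theorem 3 and Eq. (30)]. The same argument applied to the model of [1] gives $2\kappa\approx6.97$.

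We know of no better bound for that model, and of no nontrivial lower bound on the loss that holds for all channels. Our approach describes a policy by the distribution of its transmission probabilities. This distribution determines the power needed, and it can be moved between the two kinds of source. For a single link with finite-state i.i.d. fading and convex power, we obtain the following results.

- The factor $6.97$ falls to $3.65$ at equal power. With $1.64$ times the power it falls to $\kappa$, which is optimal for every $S$ and every constant power advantage.
- For $S=1$, the AoI of the buffered system is at least twice the generate-at-will optimum minus two slots, at every arrival rate and budget. The factor $2$ is sharp.
- Rate adaptation can remove this unavoidable loss only slowly. Among instances with generate-at-will AoI at least $S$, the smallest ratio is $1+(1+o(1))\ln S/S$.

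Section II gives the model, and Section III constructs the policies. Section IV states the bounds, Section V evaluates an example, and Section VI concludes. The two longest proofs are in the appendices.

## II. System Model

Time is slotted. The channel states $c[n]\in\{0,1,\dots,W\}$ are i.i.d., independent of the arrivals, and observed before transmission. State $\omega\ge1$ has probability $\alpha_\omega>0$. State $0$ has probability $\alpha_0\ge0$ and is the outage region of [1], in which the transmitter is silent.

Sending $s\le S$ packets in state $\omega\ge1$ costs $P_{\omega,s}$. This cost is convex in $s$, with $P_{\omega,0}=0<P_{\omega,1}$, so $P_{\omega,s}\ge sP_{\omega,1}$. We write $C[n]=P_{c[n],1}$ for the cost of one packet, with $C[n]=\infty$ in outage.

The receiver-AoI $A_r[n]$ is the age of the newest delivered packet before the transmission of slot $n$. Initially the buffer is empty and $A_r[1]=1$. If $s[n]$ packets are sent in slot $n$, the AoI and the average power are
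$$A=\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathbb E A_r[n],\qquad P=\limsup_{N\to\infty}\frac1N\sum_{n\le N}\mathbb E P_{c[n],s[n]}.$$
Policies are causal and may be randomized.

**Definition 1:** In the *buffered system*, a packet is born at the start of each slot independently with probability $\lambda$. Packets leave in FCFS order and are never dropped. For a budget $P_c>0$, let $A_F(P_c)$ be the infimum of $A$ over all $\lambda\in(0,1]$ and all policies with $P\le P_c$.

**Definition 2:** In the *generate-at-will system*, a packet of age zero can be sent in any non-outage slot at cost $C[n]$. Let $A_G(P_c)$ be the infimum of $A$ subject to $P\le P_c$.

The value $A_G$ bounds from below every causal scheme that sends whole packets over this link, however it samples, drops or reorders them. A generate-at-will source can simulate such a scheme and send one fresh packet whenever the scheme transmits.

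We need a few facts about the buffered system. The *gap* $G_i$ of packet $i$ is the time between the births of packets $i-1$ and $i$. Let $U[n]\ge0$ be the age of the newest packet born so far, so that $\mathbb EU[n]\to1/\lambda-1$ and $\mathbb EU[n]^2\le2/\lambda^2$. Telescoping gives
$$A_r[n]=U[n]+\sum_{i\text{ in the buffer in slot }n}G_i.\tag{1}$$
Also $A_r[n+1]\ge U[n]+1$, so $A\ge1/\lambda$.

In both systems the age rises by at most one per slot, so $A_r[N]^2\le2\sum_{n\le N}A_r[n]$. Hence
$$A<\infty\quad\Longrightarrow\quad\mathbb EA_r[N]=o(N).\tag{2}$$
The backlog is at most $A_r[N]$, so its mean is then $o(N)$ as well.

Finally, suppose that packets are served one at a time, with i.i.d. service times $X\ge1$ independent of the arrivals. Assume $\mathbb EX^2<\infty$ and $\rho=\lambda\mathbb EX<1$. If $D$ is the number of slots a packet spends in the buffer, (1) gives $A=1/\lambda-1+\lambda\mathbb E[GD]$. Tripathi, Talak and Modiano [4, Theorem 1] evaluate $1/\lambda+\lambda\mathbb E[GD]$. Subtracting one from their formula yields
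$$A=\mathbb EX+\frac{\lambda\,\mathbb E\binom X2}{1-\rho}+\frac{1-\rho}{\lambda\,\mathbb E(1-\lambda)^{X-1}}.\tag{3}$$
For geometric service with success probability $\mu$, this becomes
$$A=\frac1\lambda+\frac{1-\mu}{\mu}\Big(1+\frac{\rho^2}{1-\rho}\Big).\tag{4}$$

## III. Timer-Based Scheduling Policy

For $0\le\mu\le1-\alpha_0$, let $\Phi(\mu)$ be the least expected power needed to send one packet with probability $\mu$ in a slot. It is attained by using the cheapest channel states first. The function $\Phi$ is continuous, nondecreasing and convex, with $\Phi(0)=0$. Such minimum-power functions are standard in the delay literature [10].

**Definition 3:** A *profile* is a function $I(t)=\int_0^tI'(x)\,dx$ on $[0,1]$ with $I(1)>0$, where $I'$ is nonincreasing and takes values in $[0,1-\alpha_0]$. We set
$$m(t)=\frac{t}{I(t)},\qquad \mathcal A(I)=\int_0^1m(t)\,dt,\qquad\mathcal P(I)=\int_0^1\Phi(I'(t))\,dt.$$

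By concavity, $m$ is nondecreasing, and $m\ge1$. A profile is a Lorenz-type curve: $I(t)$ is the rate of transmissions in the most active fraction $t$ of the slots.

**Lemma 1:** Take a policy of either system with $A<\infty$, and integer labels $0\le\ell[n]\le A_r[n]$ such that $\ell[n]$ is independent of $c[n]$. Along some sequence of horizons, the time averages of $\Pr\{\ell[n]=j\}$ and $\Pr\{\ell[n]=j,\ s[n]\ge1\}$ converge to limits $y_j$ and $u_j$, with $\sum_jy_j=1$. If $\sum_ju_j>0$, there is a profile with
$$\mathcal P(I)\le P,\qquad I(1)=\sum_ju_j,\qquad\sum_{j\ge k}u_j\le I\Big(\sum_{j\ge k}y_j\Big)\ \text{ for all }k.$$

*Proof:* A diagonal argument gives the limits. Since $A<\infty$, Markov's inequality shows that no mass escapes.

By independence, the expected power in slot $n$ given $\ell[n]=j$ is at least $\Phi(\Pr\{s[n]\ge1\mid\ell[n]=j\})$. Jensen's inequality and Fatou's lemma give $\sum_{j:y_j>0}y_j\Phi(u_j/y_j)\le P$.

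Let $I'$ be the nonincreasing rearrangement of a step function that equals $u_j/y_j$ on an interval of length $y_j$. The first two claims follow. The third holds because the integral of the step function over any set of measure $t$ is at most $I(t)$. ∎

Conversely, a profile yields a rule for sending one packet. A *timer* is a sequence of probabilities $\mu_0,\mu_1,\dots$. After $k$ slots of waiting, it sends with probability $\mu_k$, at expected cost $\Phi(\mu_k)$. Let $X\ge1$ be the number of slots it takes.

**Lemma 2:** For every profile $I$ and $\tau\in(0,1]$, there is a timer with expected energy at most $\mathcal P(I)/I(\tau)$ and
$$\mathbb EX=m(\tau),\qquad\mathbb E\binom X2\le\frac1{I(\tau)}\Big(\int_0^\tau m-\frac\tau2\Big),\qquad\Pr\{X>k\}\le(1-b)^k,$$
where $b$ is the left derivative of $I$ at $\tau$.

*Proof:* Put $t_0=\tau$ and $t_{k+1}=t_k-I(t_k)$. This sequence decreases to zero. While $t_k>0$, define
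$$\mu_k=\frac{I(t_k)-I(t_{k+1})}{t_k-t_{k+1}}=1-\frac{I(t_{k+1})}{I(t_k)}.$$
Thus $\mu_k$ is the mean of $I'$ on $[t_{k+1},t_k]$, so $\mu_k\ge b$. Moreover,
$$\Pr\{X>k\}=\frac{I(t_k)}{I(\tau)}=\frac{t_k-t_{k+1}}{I(\tau)}.$$
Summing gives $\mathbb EX=m(\tau)$. The energy is $\sum_k\Pr\{X>k\}\Phi(\mu_k)$, and Jensen's inequality on each interval gives the stated bound.

Next, $\mathbb E\binom X2=\sum_kk\Pr\{X>k\}=\sum_{k\ge1}t_k/I(\tau)$. The bound on this quantity follows by summing
$$\int_{t_{k+1}}^{t_k}m\ge\frac{t_k^2-t_{k+1}^2}{2I(t_k)}=\frac{t_k+t_{k+1}}2.\qquad∎$$

Profiles describe the generate-at-will tradeoff to within half a slot.

**Lemma 3:** Every generate-at-will policy with $A<\infty$ has a profile with $\mathcal A(I)\le A$ and $\mathcal P(I)\le P$. Every profile satisfies $A_G(\mathcal P(I))\le\mathcal A(I)+\frac12$.

*Proof:* Apply Lemma 1 with $\ell[n]=A_r[n]$. For $j\ge1$, the age dynamics give $y_{j+1}=y_j-u_j$. Hence $\sum_{j\ge k}u_j=y_k$ for $k\ge1$, and $y_1>0$.

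With $t_k=\sum_{j\ge k}y_j$, we get $t_k-t_{k+1}=y_k\le I(t_k)$. Therefore $\int_{t_{k+1}}^{t_k}m\le t_k$. Summing over $k\ge1$ gives $\mathcal A(I)\le\sum_jjy_j\le A$.

For the second claim, repeat the timer of Lemma 2 with $\tau=1$. By the renewal reward theorem, the power is at most $\mathcal P(I)$ and the AoI is $1+\mathbb E\binom X2/\mathbb EX\le\mathcal A(I)+\frac12$. ∎

A generate-at-will source spends part of its time waiting. A buffered source already waits when its buffer is empty, so we give it only the active part of the profile.

**Definition 4:** For $\tau,\rho\in(0,1)$, the *timer policy* $(I,\tau,\rho)$ uses the arrival rate $\lambda=\rho/m(\tau)$. It starts the timer of Lemma 2 whenever a packet reaches the head of the buffer.

For this policy write
$$m_0=m(\tau),\quad\xi=1-bm_0\in[0,1],\quad Z=(1-\lambda)^{X-1},\quad L=\mathbb EZ.$$
The profile lies below its tangent at $\tau$, so
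$$m(\tau y)\ge m_0\,\psi_\xi(y),\qquad\psi_\xi(y)=\frac{y}{\xi+(1-\xi)y},\qquad0<y\le1/\tau.\tag{5}$$

**Lemma 4:** The timer policy satisfies
$$P\le\frac\rho\tau\,\mathcal P(I),\qquad A\le\frac{\rho}{(1-\rho)\tau}\int_0^\tau m+m_0\Big(1+\frac{1-\rho}{\rho L}\Big).\tag{6}$$
Moreover,
$$\mathbb E[-\ln Z]\le\rho,\qquad\frac1L\le e^\rho,\qquad\frac1L\le1+\frac{\rho}{1-\xi}\ \ \text{if }\xi<1.\tag{7}$$

*Proof:* The service times are i.i.d. and independent of the arrivals. The power is at most $\lambda$ times the energy per packet. Hence (6) follows from Lemma 2 and (3).

Next,
$$\mathbb E[-\ln Z]\le(m_0-1)\frac{\lambda}{1-\lambda}=\frac{\rho-\lambda}{1-\lambda}\le\rho,$$
and Jensen's inequality gives $L\ge e^{-\rho}$.

If $\xi<1$, then $X$ is stochastically at most a geometric variable with parameter $b>0$. Thus $L\ge b/(b+\lambda)$, and $\lambda/b=\rho/(1-\xi)$. ∎

*Relation to the policies of [1].* The scheduler of [1] is stationary and sees the system-AoI-vector $\mathcal T$, which lists $A_r$ and the ages of the $S$ oldest packets. A timer policy uses no information about later packets, so under it $\mathcal T$ follows the same controlled transition law.

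Let $f_{\mathcal T}^{\omega,s}$ be the steady-state conditional probability that the timer policy sends $s$ packets, given $(\mathcal T,\omega)$. The steady-state law of $\mathcal T$ is invariant under $f$ and gives the same AoI and power. This is the usual occupation-measure argument [11].

Our upper bounds on $A_F$ therefore hold for the optimum of [1], minimized over $\lambda$. So do our lower bounds, since their proofs apply unchanged to a system started in a steady state with finite mean AoI.

## IV. Bounds on the Tradeoff between AoI and Average Power

### A. The Largest Possible Improvement

**Theorem 1:** For every channel, power function and $S$ as in Section II, and every $P_c>0$,
$$A_F(1.64\,P_c)\le\kappa\,A_G(P_c).$$

*Proof:* By Lemma 3, it suffices to find, for each profile, a buffered policy with $P\le1.64\,\mathcal P(I)$ and $A\le\kappa\mathcal A(I)$. Use the timer policy with
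$$\rho=\rho_*,\qquad\tau=\frac{\rho}{(1-\rho)\kappa}=0.3249\ldots.$$
Then $\rho/\tau=(1-\rho)\kappa<1.64$, and the first term of the AoI bound in (6) is $\kappa\int_0^\tau m$. It remains to prove
$$1+\frac{1-\rho}{\rho L}\le\frac{\kappa}{m_0}\int_\tau^1m.\tag{8}$$

For $y\ge1$ we have $\psi_\xi(y)\ge1+\xi(1-1/y)$. By (5), the right side of (8) is at least
$$\kappa(1-\tau)+\kappa(1-\tau+\tau\ln\tau)\,\xi\ \ge\ 1+\frac{(1-\rho)(1+\rho)}{\rho}+\xi.$$
Here we used $\kappa(1-\tau)=1+1/\rho-\rho$ and $\kappa(1-\tau+\tau\ln\tau)=1.079\ldots>1$. So (8) follows from
$$\frac{1-\rho}{\rho}\Big(\frac1L-1-\rho\Big)\le\xi.$$

If $\xi\le\frac12$, the last bound in (7) makes the left side at most $(1-\rho)\xi/(1-\xi)\le\xi$. If $\xi>\frac12$, the second bound in (7) makes it at most $e^\rho-1-\rho<0.18<\xi$. ∎

Without the extra power, the constant rises by less than five percent.

**Theorem 2:** Under the same assumptions, $A_F(P_c)\le3.65\,A_G(P_c)$.

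*Proof:* See Appendix A. ∎

**Theorem 3:** For every $S\ge1$, $\gamma\ge1$ and $\kappa'<\kappa$, there are a channel, a power function and a budget with $A_F(\gamma P_c)>\kappa'A_G(P_c)$.

*Proof:* Choose $\mu\in(0,1)$ and $\kappa''$ with $(1-\mu)\kappa>\kappa''>\kappa'$. Let $W=1$, $\alpha_1=\mu$ and $P_c=\mu$. Set $P_{1,s}=H^{s-1}$ for $s\ge1$, where $H>2$ is chosen below. Sending in every non-outage slot gives $A_G(P_c)=1/\mu$.

Consider the buffered policy that sends one packet whenever it can, and let $a_T(\lambda)$ be its expected age in slot $T+1$. This is a polynomial in $\lambda$. It is nondecreasing in $T$, since starting the system earlier cannot reduce the age.

For $0<\lambda<\mu$, the limit of $a_T(\lambda)$ is at least $(1-\mu)\kappa/\mu$, by (4). For $\lambda=0$ the limit is infinite, as it is for $\lambda\ge\mu$, where the mean backlog diverges. By compactness, some $T$ has $a_T(\lambda)>\kappa''/\mu$ for all $\lambda\in[0,1]$.

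Now take any buffered policy with power at most $\gamma\mu$. It sends several packets in at most a fraction $\gamma\mu/H$ of the slots. If none of the $T$ slots before $n$ is of this kind, then $A_r[n]$ is at least the age of the greedy one-packet system restarted in slot $n-T$. The latter age never exceeds $T+1$. Hence
$$A\ge\frac{\kappa''}{\mu}-\frac{T(T+1)\gamma\mu}{H}.$$
A sufficiently large $H$ proves the theorem. ∎

### B. The Smallest Possible Improvement

**Theorem 4:** If $S=1$, then for every channel, power function and $P_c>0$,
$$A_F(P_c)\ge2A_G(P_c)-2.$$

*Proof:* Fix $\lambda$ and a buffered policy with $A<\infty$ and $P\le P_c$. Apply Lemma 1, labeling a slot by the gap of the oldest buffered packet, or by $0$ if the buffer is empty.

By (2), packets with gap $j\ge1$ depart at their arrival rate, so $u_j=\lambda^2(1-\lambda)^{j-1}$. Thus $I(1)=\lambda$, and the tail sums are $v_k:=\sum_{j\ge k}u_j=\lambda(1-\lambda)^{k-1}$.

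For $0<v\le\lambda$, let $t(v)$ be the least $t$ with $I(t)=v$, and put $x(v)=t(v)/v=m(t(v))$. The function $x$ is nondecreasing, so $x(v)\le x(\lambda)\le1/\lambda$. Since $v_k-v_{k+1}=\lambda v_k$, Lemma 1 gives, whenever $v_k>0$,
$$\sum_{j\ge k}y_j\ge v_kx(v_k)\ge\frac1\lambda\int_{v_{k+1}}^{v_k}x(v)\,dv\ge\int_{v_{k+1}}^{v_k}x(v)^2\,dv.$$
By (1), $A_r[n]\ge U[n]+\ell[n]$. Summing the last display over $k\ge1$ therefore gives
$$A\ge\frac1\lambda-1+\sum_jjy_j\ge\frac1\lambda-1+\int_0^\lambda x(v)^2\,dv.$$

On the other hand, Fubini's theorem gives
$$2\mathcal A(I)=\int_0^12t\Big(\frac1\lambda+\int_{I(t)}^\lambda\frac{dv}{v^2}\Big)dt=\frac1\lambda+\int_0^\lambda x(v)^2\,dv.$$
Hence $A\ge2\mathcal A(I)-1\ge2A_G(P_c)-2$, by Lemma 3. ∎

The factor $2$ cannot be raised, because every channel approaches it at low power.

**Theorem 5:** For every fixed channel, power function and $S$, the ratio $A_F(P_c)/A_G(P_c)$ tends to $2$ as $P_c\to0$.

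*Proof:* Let $C_{\min}$ be the least cost of one packet, let $\alpha$ be the probability of that cost, and put $r=P_c/C_{\min}<\alpha$.

Finite AoI forces $\lambda\le r$, so $A_F\ge1/r$. Taking $\lambda=r$ and sending single packets only at cost $C_{\min}$ gives AoI $1/r+O(1)$, by (4).

A profile with $\mathcal P(I)\le P_c$ has $I\le r$, so $\mathcal A(I)\ge1/(2r)$. The profile $\min\{\alpha t,r\}$ has $\mathcal P(I)=P_c$ and $\mathcal A(I)\le1/(2r)+1/\alpha$. Lemma 3 gives $A_G=1/(2r)+O(1)$. ∎

For larger $S$, a good slot can clear many packets, and Theorem 4 need not hold. The next theorem gives the exact first-order benefit in the most favorable case.

**Theorem 6:** Let $r_S$ be the infimum of $A_F(P_c)/A_G(P_c)$ over all channels, power functions and budgets with maximum rate $S$ and $A_G(P_c)\ge S$. As $S\to\infty$,
$$r_S=1+(1+o(1))\frac{\ln S}{S}.$$

*Proof:* See Appendix B. ∎

Some lower bound on $A_G$ is needed here. With no outage and ample power, both systems have AoI $1$.

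## V. Numerical Results

We evaluate the closed form (4) for an on-off channel with $S=1$, on-probability $\mu$ and a nonbinding budget. Greedy service is optimal in this case, and $A_G=1/\mu$.

| $\mu$ | Best load $\lambda/\mu$ | $A_F/A_G$ | Lower bound from Theorem 4 |
|---|---|---|---|
| 0.5 | 0.61 | 2.62 | 1.00 |
| 0.2 | 0.56 | 3.16 | 1.60 |
| 0.1 | 0.54 | 3.32 | 1.80 |
| 0.01 | 0.53 | 3.47 | 1.98 |

On each of these channels the ratio tends to $2$ as the budget shrinks, by Theorem 5. A channel that is rarely on thus exhibits both sharp constants: $2$ when power is scarce, and nearly $\kappa$ when it is plentiful.

## VI. Conclusions

Over finite-state i.i.d. fading with convex power, no causal scheme that sends whole packets improves the tuned tradeoff of [1] by more than a factor $3.65$. When the buffered system has a power advantage of $1.64$, or any larger constant, the worst-case factor is exactly $\kappa$. For $S=1$, an improvement by a factor $2$, up to one slot, is always available. For large $S$ and $A_G\ge S$, the guaranteed relative improvement is asymptotically $\ln S/S$.

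We have not determined the exact worst-case factor at equal power, which lies in $[\kappa,3.65]$, or the exact smallest ratio for a fixed $S\ge2$.

## Appendix A: The Proof of Theorem 2

Given a profile, use the timer policy with $\rho=\tau=\frac12$. By (6),
$$P\le\mathcal P(I),\qquad A\le2\int_0^{1/2}m+m_0\Big(1+\frac1L\Big).$$
By Lemma 3, it suffices to show $A\le3.65\,\mathcal A(I)$. By (5), this follows from
$$1+\frac1L\le\Psi(\xi):=0.825\int_0^1\psi_\xi+1.825\int_1^2\psi_\xi.\tag{9}$$
Each $\psi_\xi(y)$ is convex in $\xi$, so $\Psi$ is convex on $[0,1]$. For $0<\xi<1$, integration gives
$$\Psi(\xi)=\frac{2.65}{1-\xi}-\frac{\xi}{(1-\xi)^2}\Big(0.825\ln\frac1\xi+1.825\ln(2-\xi)\Big).$$
To five decimals,
$$\Psi(0.2)=2.56234,\quad\Psi(0.225)=2.56607,\quad\Psi(0.25)=2.57111,\quad\Psi(0.5)=2.67636.$$

**Case 1:** $\xi\ge\frac12$. Convexity and $\Psi(0.5)>\Psi(0.25)$ give $\Psi(\xi)\ge\Psi(0.5)>1+e^{1/2}$. Now (7) proves (9).

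**Case 2:** $\xi\le\frac12$. We separate the two sides of (9) by a line.

Put $k=b/\lambda=2(1-\xi)\in[1,2]$. Bernoulli's inequality gives $1-b\le(1-\lambda)^k$. For $0<x<1$, let $j$ be the least integer with $(1-\lambda)^j\le x$. Then
$$F(x):=\Pr\{Z\le x\}=\Pr\{X>j\}\le(1-\lambda)^{kj}\le x^k.$$
Also $\int_0^1F(x)\,dx/x=\mathbb E[-\ln Z]\le\frac12$. Therefore
$$1-L=0.4\int_0^1\frac{F(x)}x\,dx+\int_0^1F(x)\Big(1-\frac{0.4}x\Big)dx\le0.2+\int_{0.4}^1x^{k-1}(x-0.4)\,dx.$$

The right side is convex in $\xi$. It equals $0.344$ at $\xi=0$ and $0.38$ at $\xi=\frac12$, so $L\ge0.656-0.072\,\xi$. The reciprocal of this linear function is convex, and checking its two endpoints gives
$$1+\frac1L\le2.525+0.176\,\xi.$$

It remains to show that the convex function $\Delta(\xi)=\Psi(\xi)-2.525-0.176\,\xi$ is positive. Its values at $0.2$, $0.225$ and $0.25$ are $0.00214$, $0.00147$ and $0.00211$, to five decimals. The middle value is the smallest, so $\Delta>0$ outside $[0.2,0.25]$. Inside that interval, convexity gives
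$$\Delta(\xi)\ge2\Delta(0.225)-\max\{\Delta(0.2),\Delta(0.25)\}>0.0007.$$
This proves (9). ∎

## Appendix B: The Proof of Theorem 6

### 1. The upper bound

Take $W=1$, $\alpha_1=1/S$ and a nonbinding budget, so that $A_G=S$. Fix $\varepsilon>0$, set $\lambda=1/((1+2\varepsilon)\ln S)$, and always send as many packets as possible.

The number $B$ of births between successive non-outage slots has mean $\lambda S<S$. Let $Q$ be the stationary backlog left after such a slot. By Lindley's recursion, $Q$ is distributed as the maximum of a random walk with steps $B-S$.

Fix the other gaps, and fix the channel sequence as seen from the birth of a given packet. Increasing that packet's gap moves all previous births earlier, so it cannot increase the packet's time $D$ in the buffer. Hence $\mathbb E[GD]\le\mathbb ED/\lambda$. Little's law gives $\lambda\mathbb ED=\mathbb EQ+\lambda S$, and (1) yields
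$$A\le S+\frac{1+\mathbb EQ}{\lambda}.$$

Put $\theta=(1+\varepsilon)\ln S/S$ and $w=S\lambda(e^\theta-1)$, so that $w\to(1+\varepsilon)/(1+2\varepsilon)<1$. The geometric generating function gives $\mathbb Ee^{\theta B}\le(1+w/S)/(1-w)=O(1)$. Thus $\phi:=\mathbb Ee^{\theta(B-S)}=O(S^{-1-\varepsilon})$.

Using $x^+\le e^{\theta x}/\theta$, we obtain $\mathbb EQ\le\theta^{-1}\sum_{k\ge1}\phi^k=o(1)$. Hence $A\le S+(1+2\varepsilon+o(1))\ln S$, and $\varepsilon$ is arbitrary.

### 2. A bound on the loss in each slot

For the lower bound, take a buffered policy with $P\le P_c$ and $A<\infty$, and put $\Gamma=A-A_G(P_c)$. We charge $\Gamma$ to individual slots by the standard Lagrangian verification method [11].

**Lemma 5:** There are $\beta\ge0$, $J\ge A_G(P_c)$ and a nondecreasing function $V\ge0$ on the positive integers such that
$$V(1+u)\ge u(J-u),\qquad V(a+1)-V(a)\le2J\tag{10}$$
for integers $u\ge0$ and $a\ge1$, and such that the variables
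$$R[n]=\beta P_{c[n],s[n]}+V(A_r[n+1])-\min\{\beta C[n],\,V(A_r[n]+1)\}$$
satisfy $\limsup_N\frac1N\sum_{n\le N}\mathbb ER[n]\le\Gamma$. Here $\beta C[n]=\infty$ in outage, even if $\beta=0$.

*Proof:* The function $A_G$ is finite and nonincreasing. It is convex, since one may randomize between two policies at the start. Let $-\beta$ be a subgradient at $P_c$.

Call a randomized stopping time $Y\ge1$ of the channel sequence a *rule* if $\mathbb EY^2<\infty$ and it never stops in outage. Define, with both infima over rules,
$$J=\inf_Y\frac{\mathbb E\big[\binom{Y+1}2+\beta C[Y]\big]}{\mathbb EY},\qquad V(a)=\inf_Y\mathbb E\Big[\sum_{k=0}^{Y-1}(a+k-J)+\beta C[Y]\Big].\tag{11}$$
Repeating a rule is a generate-at-will policy, so the subgradient inequality gives $J\ge A_G(P_c)+\beta P_c$.

As an infimum of increasing affine functions, $V$ is concave and nondecreasing. Also $V(1)\ge0$. A rule within $\eta$ of the first infimum has $\mathbb EY\le2(J+\eta)$, so $V(a)\le2(J+\eta)(a-1+\eta)$. Letting $\eta\to0$ gives $V(1)=0$ and $V(2)\le2J$. Concavity proves the second bound in (10).

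A rule may either stop at once or continue nearly optimally, so
$$V(a)\le a-J+\mathbb E\min\{\beta C[1],V(a+1)\}.\tag{12}$$
In particular $V(a+1)-V(a)\ge J-a$, which proves the first bound in (10).

Since $c[n]$ is independent of $A_r[n]$, (12) gives
$$\mathbb ER[n]\le\mathbb E\big[A_r[n]+\beta P_{c[n],s[n]}+V(A_r[n+1])-V(A_r[n])\big]-J.$$
Average over $n$. The telescoping terms vanish by (2) and (10), leaving at most $A+\beta P_c-J\le\Gamma$. ∎

The definition of $R[n]$ and (10) give
$$R[n]\ge\begin{cases}\big(V(A_r[n]+1)-\beta C[n]\big)^+,&s[n]=0,\\[2pt](s[n]-1)\beta C[n]+V(A_r[n+1]),&s[n]\ge1,\\[2pt]\beta C[n]-2JG,&\text{one packet, with gap }G,\text{ is sent.}\end{cases}\tag{13}$$
In particular, $R[n]\ge0$.

### 3. The lower bound

Consider any sequence of instances and policies with $S\to\infty$ and $A_G\ge S$. We may assume $\Gamma\le A_G\ln S/S$. Then
$$J\ge S,\qquad\Gamma\le J\ln S/S=o(J),\qquad\frac1\lambda\le A\le(1+o(1))J.\tag{14}$$
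The *frequency* of an event is the upper limit of the time average of its probability.

Fix $0<\varepsilon\le0.1$, and use the following terms.

- A slot is *cheap* if $\beta C[n]\le\varepsilon J^2$. Let $\mu$ be the probability of a cheap slot.
- A packet is *short* if its gap is at most $\varepsilon J/4$.
- A slot is *bad* if it is not cheap and a short packet is sent in it.

By (13), a bad slot has $R[n]\ge\varepsilon J^2/2$. Bad slots therefore have frequency $o(1/J)$.

**Step 1: $\mu J<1+2\varepsilon$.** Suppose otherwise, and put $x=1+2\varepsilon$. Some rule then stops with probability $x/J$ in each slot, using only cheap slots. Its ratio in (11) is at most $J(1/x+\varepsilon x)$. This is less than $J$ because $x^2<2$, a contradiction.

**Step 2: $\lambda J\to\infty$.** Suppose that $\lambda J\le K$ along a subsequence, and fix $0<\eta<\varepsilon$. A slot in which a short packet is sent is bad, or has $U[n]\ge\eta J$, or is cheap with $U[n]<\eta J$.

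In the second case, $R[n]\ge V(1+U[n])\ge\eta J^2/2$, so this case also has frequency $o(1/J)$. The third case has frequency at most
$$\mu\lambda(\eta J+1)\le\frac{1.2K\eta+o(1)}{J}.$$
As $\eta$ is arbitrary, slots in which a short packet is sent have frequency $o(1/J)$.

By (14), $\lambda J\ge\frac12$ eventually. A block of $\lfloor\varepsilon J/4\rfloor$ slots therefore contains two births, and hence a short packet, with probability bounded away from zero. Choose a constant $T\ge3$ so large that $M=\lceil TJ\rceil$ consecutive slots contain the birth of a short packet with probability at least $2/3$.

Consider the $2M$ slots before slot $n$. If a short packet is born in their first half and no short packet is sent in any of them, then $A_r[n]>M$. Thus $\{A_r[n]\le M\}$ has frequency at most $\frac13+o(1)$. This gives $A\ge M/2\ge3J/2$, contradicting (14).

**Step 3: $\mu J\ge1-o(1)$.** By Step 2, packets that are not short are born with frequency
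$$\lambda(1-\lambda)^{\lfloor\varepsilon J/4\rfloor}=o(1/J).$$
Together with the bound on bad slots, this shows that transmissions in non-cheap slots have frequency $o(1/J)$.

The event $\{A_r[n]\le k\}$ requires a transmission in the previous $k$ slots. Its frequency is therefore at most
$$1-(1-\mu)^k+k\cdot o(1/J).\tag{15}$$
For each constant $T$, summing over $k$ gives
$$A\ge\sum_{0\le k<TJ}(1-\mu)^k-o(J).$$
If $\mu J\to x<1$ along a subsequence, then $\liminf A/J\ge\int_0^Te^{-xt}\,dt$. This exceeds $1$ for large $T$, contradicting (14).

**Step 4: the cost of slow sampling.** Put $M_1=\lceil3\varepsilon J\rceil$. By (10), eventually $V(1+M_1)\ge2\varepsilon J^2$.

Consider a cheap slot with $A_r[n]\ge M_1$ and $U[n]\le\varepsilon J$. If nothing is sent, (13) gives $R[n]\ge\varepsilon J^2\ge JU[n]$. Otherwise it gives
$$R[n]\ge V(1+U[n])\ge(1-\varepsilon)JU[n].$$

By (15) and Steps 1 and 2, the event that $A_r[n]<M_1$ or $U[n]>\varepsilon J$ has frequency at most $\mu M_1+o(1)\le4\varepsilon$. By Cauchy–Schwarz, this event contributes at most $\sqrt{8\varepsilon}/\lambda$ to the long-run mean of $U[n]$. The channel state is independent of $(A_r[n],U[n])$, so Lemma 5 gives
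$$\Gamma\ge(1-\varepsilon)\,\mu J\Big(\frac{1-\sqrt{8\varepsilon}}{\lambda}-1\Big).\tag{16}$$

**Step 5: the cost of fast sampling.** Put $M_2=\lceil(1+\varepsilon)S/\lambda\rceil$. Let $O_n$ be the event that the following all hold:

- slot $n$ is cheap;
- the preceding $M_1+M_2$ slots are not cheap;
- at least $S+1$ short packets are born in the first $M_2$ of those slots.

The number of births in $M_2$ slots is binomial with mean $(1+\varepsilon)S+O(1)$. By Step 2, the expected number of these packets that are not short is $o(S)$. Hence
$$\Pr(O_n)=(1-o(1))\,\mu(1-\mu)^{M_1+M_2}.$$

On $O_n$, either one of the preceding $M_1+M_2$ slots is bad, or all these short packets are still buffered in slot $n$. In the latter case, at least one remains after the transmission. Then $A_r[n+1]>M_1+1$, and (13) gives $R[n]\ge\varepsilon J^2$.

In both cases the sum of $R$ over $[n-M_1-M_2,\,n]$ is at least $\varepsilon J^2/2$. The intervals of distinct occurrences of $O_n$ are disjoint, because each contains exactly one cheap slot, at its right end. Lemma 5, (14) and Step 3 give
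$$\frac{\ln S}{S}\ge\frac\Gamma J\ge\frac\varepsilon3(1-\mu)^{M_1+M_2}.$$

Since $\mu\to0$ and $\mu M_1=O(1)$, taking logarithms gives $\mu M_2\ge(1-o(1))\ln S$. By Step 1,
$$\frac1\lambda\ge\frac{1-o(1)}{(1+\varepsilon)(1+2\varepsilon)}\cdot\frac{J\ln S}{S}.\tag{17}$$

The right side of (17) tends to infinity because $J\ge S$. Substituting (17) into (16), and using Step 3 and $J\ge A_G$, we obtain
$$\Gamma\ge\left(\frac{(1-\varepsilon)(1-\sqrt{8\varepsilon})}{(1+\varepsilon)(1+2\varepsilon)}-o(1)\right)\frac{A_G\ln S}{S}.$$
Letting $\varepsilon\to0$ completes the proof. ∎
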